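\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\what}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\bmax}{\overline{\beta}}
\newcommand{\loo}{\what{\theta}_{\mathrm{loo}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\var}{Var}

\begin{document}

\title{Sharp Worst-Case Coverage Errors for Quantile Regression\\
with a Data-Dependent Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split conformal prediction with a constant threshold is accurate at all
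levels at once, so one may choose the level after seeing the data. We
determine the cost of this freedom when the threshold is a linear quantile
regression on at most $d$ features. For target miscoverage $\alpha\le1/8$ and
$\log n\lesssim d\lesssim n/\log^2n$, the worst-case loss of coverage from a
data-dependent change of at most $2d/n$ in the level has order
\[
  \sqrt{\frac{\alpha d\log(1/\alpha)}{n}}+\frac{d\log(n/d)}{n}.
\]
One scalar parameter thus realizes the full uniform convergence rate,
logarithms included, although the expected error at a fixed level is at most
$d/n$. When $\alpha\ge d/n$, a change of $O(1/n)$ in the level suffices.
Exact leave-one-out tuning, which is designed to remove coverage bias, also
attains this rate. It does so at the largest level minimizing the
leave-one-out coverage gap, and at every minimizing level when
$\alpha\le d/(4n)$. Our examples depend on $(n,d,\alpha)$ and have a density
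with bounded support.
\end{abstract}

\section{Introduction and background}

Given a score function $s$ and a sample $(X_i,Y_i)_{i=1}^n$ drawn i.i.d.\ from
$P$, split conformal methods fit a threshold $\what h$ to the scores
$S_i=s(X_i,Y_i)$ and report the set
$\what C_n(x)=\{y\mid s(x,y)\le\what h(x)\}$. To adapt to covariates, a
standard choice is linear quantile
regression~\cite{KoenkerBa78,GibbsChCa25a,Duchi25}. We identify $x$ with its
vector of features in $\R^{d-1}$ and add an intercept, writing
$\phi(x)=(1,x)$. The fits at \emph{level} $\beta\in(0,1)$ are then
\begin{equation}
  \label{eqn:qr}
  \Theta(\beta)=\argmin_{\theta\in\R^d}
  \sum_{i=1}^n\ell_\beta\big(\ip{\theta}{\phi(X_i)}-S_i\big),
  \qquad \ell_\beta(t)=\beta[t]_++(1-\beta)[-t]_+ .
\end{equation}
We write $\what\theta_\beta$ for the solution when it is unique. The
miscoverage of a threshold is
\[
  R(\theta)=P\big(S>\ip{\theta}{\phi(X)}\big),
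\]
so that $R(\what\theta_\beta)=\P(Y_{n+1}\notin\what C_n(X_{n+1})\mid P_n)$,
where $P_n$ is the empirical distribution.

For $d=1$ and continuous scores, $R(\what\theta_\beta)$ concentrates around
$\beta$~\cite{Vovk12}. The Dvoretzky--Kiefer--Wolfowitz (DKW)
inequality~\cite{Massart90} gives more: the error is $O_P(n^{-1/2})$
simultaneously at all levels. Duchi~\cite{Duchi25} extends the uniform
convergence argument to $d$ features and to weighted coverage. For the
constant weight, his Theorem~2 gives, with high probability,
\begin{equation}
  \label{eqn:duchi}
  R(\theta)-\beta\lesssim\sqrt{\frac{\beta d\log n}{n}}+\frac{d\log n}{n}
  \qquad\mbox{for }\theta\in\Theta(\beta).
\end{equation}
(Throughout, $\lesssim$ hides numerical constants.) The events in his proof
do not involve the level, so inequality~\eqref{eqn:duchi} also holds at all
levels at once. It pays, however, for every halfspace in $d$ dimensions,
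while the solutions of~\eqref{eqn:qr} form a one-parameter family whose
in-sample miscoverage is within $d/n$ of $\beta$. One might therefore hope
for a DKW inequality for regression quantiles, with error $n^{-1/2}+d/n$.
We show that no such inequality holds.

\subsection{On correcting the level}

Uniformity in $\beta$ matters because quantile regression tends to undercover,
by an amount of order $d/n$~\cite{BaiMeWaXi21}, and the usual remedy is to
adjust the level. Duchi~\cite[Secs.~5--6]{Duchi25} tries two deterministic
adjustments and asks for an offline correction that estimates the bias from
the data. Gibbs, Cherian, and Cand\`es~\cite[Eq.~(2.1)]{GibbsChCa25b} propose
one. Let $\what\theta_\beta^{(-i)}$ be a fit that omits observation $i$, and
let
\[
  \Lambda(\beta)=\sum_{i=1}^n
  \indic{S_i>\ip{\what\theta_\beta^{(-i)}}{\phi(X_i)}}
\]
count the leave-one-out errors. For target miscoverage $\alpha$, they select
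\begin{equation}
  \label{eqn:loo}
  \what\beta\in\argmin_\beta|\Lambda(\beta)-\alpha n|.
\end{equation}
They show that one fit determines $\Lambda(\beta)$, and they use Gaussian
comparison inequalities to prove consistency results when $d/n$ converges to
a constant.

We identify the worst-case error of data-dependent adjustments. For
$\alpha\le1/8$ and $\log n\lesssim d\lesssim n/\log^2n$, moving the level by
at most $2d/n$ can cost a constant multiple of
\begin{equation}
  \label{eqn:rate}
  r_n=\sqrt{\frac{\alpha d\log(1/\alpha)}{n}}+\frac{d\log(n/d)}{n},
\end{equation}
and no more. The upper bound is standard VC theory; our contribution is the
lower bound. It holds for the largest solution of~\eqref{eqn:loo}, and for
every solution when $\alpha\le d/(4n)$. With $\alpha=.1$ and $d\asymp\sqrt n$,
for example, the uncorrected estimator always has coverage bias
$O(n^{-1/2})$ under a density, while the largest solution of~\eqref{eqn:loo}
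can have bias of order $n^{-1/4}$.

\subsection{Earlier lower bounds and long solution paths}

Areces, Cheng, Duchi, and Kuditipudi~\cite{ArecesChDuKu24} prove a minimax
lower bound of order $\sqrt{\alpha(1-\alpha)d/n}$ for the largest weighted
coverage error over a class of weights with VC dimension $d$. There the
dimension enters through the choice of weight, and there is no logarithmic
factor. Areces, Duchi, and Sommers~\cite{ArecesDuSo26} study the related
problem of finding stationary points of general stochastic convex objectives.
They obtain the rate $\sqrt{d/n}$ and a lower bound logarithmic in $d$. Our
bounds concern the particular estimator~\eqref{eqn:qr}, but they hold for the
single weight $w\equiv1$.

Our construction draws on several known ideas. Following Klee and
Minty~\cite{KleeMi72}, G\"artner, Jaggi, and Maria~\cite{GartnerJaMa12} and
Mairal and Yu~\cite{MairalYu12} use separated scales to build deterministic
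data with exponentially long regularization paths. Balcan, Nguyen, and
Sharma~\cite{BalcanNgSh23} show that tuning the elastic net across problem
instances has pseudo-dimension linear in the number of features. Fearnley and
Savani~\cite{FearnleySa15} simulate circuits by simplex pivots. We also use
tent maps and digit extraction from the theory of neural
networks~\cite{BartlettMaMe98,Telgarsky16}, and the device of choosing the
emptiest cell in each of many groups~\cite{AuerOr07}. Here the data must be
i.i.d., the fit must undercover on new draws from the same distribution, and
leave-one-out validation must select it. Regular models behave quite
differently: in fixed dimension, Portnoy~\cite{Portnoy91} finds only
$O_P(n\log n)$ distinct regression quantiles.

\section{Coverage along the solution path}

We first record the facts about~\eqref{eqn:qr} against which to compare the
lower bounds. Write $\phi_i=\phi(X_i)$. Call $S_i-\ip{\theta}{\phi_i}$ the
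\emph{residual} of point $i$, and call the point \emph{interpolated} if its
residual vanishes. Then $\theta\in\Theta(\beta)$ if and only if some dual
vector $\eta\in[0,1]^n$ satisfies
\begin{equation}
  \label{eqn:kkt}
  \sum_{i=1}^n(\eta_i-\beta)\phi_i=0,
  \qquad
  \eta_i=\begin{cases}1&\mbox{if }S_i>\ip{\theta}{\phi_i}\\
  0&\mbox{if }S_i<\ip{\theta}{\phi_i}.\end{cases}
\end{equation}
The $\eta_i$ are the regression rank scores~\cite{GutenbrunnerJu92}, and the
intercept forces $\sum_i\eta_i=\beta n$. Call a level \emph{regular} if
exactly $d$ of the $\eta_i$ lie outside $\{0,\beta,1\}$. We prove the
following lemma in Appendix~\ref{sec:proof-path}; its formula for $\Lambda$
is due to Gibbs et al.~\cite{GibbsChCa25b}.

\begin{lemma}
  \label{lemma:path}
  Let $(X,S)$ have a density on $\R^d$, where $n>d\ge2$. The following hold
  with probability one. No $\theta$ interpolates more than $d$ points, and
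  $\eta$ is unique at each level. All but finitely many levels are regular.
  At a regular level, $\Theta(\beta)$ is a singleton and
  \begin{equation}
    \label{eqn:loo-dual}
    \Lambda(\beta)=\sum_{i=1}^n\indic{\eta_i>\beta},
    \qquad\mbox{so that}\qquad|\Lambda(\beta)-\beta n|\le d.
  \end{equation}
  Both $\what\theta_\beta$ and $\Lambda(\beta)$ are constant on each interval
  of regular levels, and $\Lambda$ changes by at most one between adjacent
  intervals. In addition, each fixed level is regular with probability one.
\end{lemma}

Apply~\eqref{eqn:loo-dual} to a sample of size $n+1$. By exchangeability, the
mean of its leave-one-out count is $(n+1)\E[R(\what\theta_\beta)]$. Hence,
under a density, each \emph{fixed} level satisfies
\begin{equation}
  \label{eqn:fixed}
  \big|\E[R(\what\theta_\beta)]-\beta\big|\le\frac{d}{n+1}.
\end{equation}

We take the minimum in~\eqref{eqn:loo} over regular levels, where the fit and
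the count are unambiguous, and call the minimizers \emph{tuned levels}. They
form a finite union of open intervals. We let $\loo$ be the fit on the
rightmost interval and refer to it as the largest solution
of~\eqref{eqn:loo}; it uses the least conservative of the levels that the
criterion finds equally good. Comparing with $\beta=\alpha$ and
using~\eqref{eqn:loo-dual} twice shows that every tuned level satisfies
\begin{equation}
  \label{eqn:window}
  |\what\beta-\alpha|\le2d/n.
\end{equation}
The next bound therefore covers all of them. It is
inequality~\eqref{eqn:duchi} with slightly refined logarithms.

\begin{proposition}
  \label{prop:upper}
  Let $\alpha\le1/8$ and $n\ge2d$, and let $\phi$ have dimension at most $d$.
  With probability at least $1-e^{-d}$, we have $R(\theta)-\beta\lesssim r_n$
  for all $\beta\le\alpha+2d/n$ and $\theta\in\Theta(\beta)$. If $(X,S)$ has
  a density, the same bound holds for $|R(\theta)-\beta|$.
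\end{proposition}

\subsection{Proof of Proposition~\ref{prop:upper}}

We use the following theorem of Li, Long, and Srinivasan~\cite{LiLoSr01}.
There is a numerical constant $C_{\rm vc}$ such that, for a class of sets with
VC dimension at most $d$ and $\nu\in(0,\frac12]$, with probability at least
$1-e^{-d}$ every set $B$ in the class satisfies
\begin{equation}
  \label{eqn:lls}
  |P_nB-PB|\le\gamma(P_nB+PB+\nu),
  \qquad\gamma=\sqrt{\frac{C_{\rm vc}\,d\log(1/\nu)}{n\nu}}.
\end{equation}
(The inequality is trivial if $\gamma\ge1$.) The sets
$B_\theta=\{S>\ip{\theta}{\phi(X)}\}$ have VC dimension at most $d$. For
$\theta\in\Theta(\beta)$, condition~\eqref{eqn:kkt} gives
$P_nB_\theta\le\beta$, and under a density also $P_nB_\theta\ge\beta-d/n$.

Take $\nu=\alpha+C'd\log(n/d)/n$ for a large constant $C'$. If
$\nu>\frac12$, then $r_n\gtrsim1$ and there is nothing to prove. Otherwise
$\log(1/\nu)\le\min\{\log(1/\alpha),\log(n/d)\}$, so $\gamma\le\frac12$.
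Since $P_nB_\theta\le\nu$, rearranging~\eqref{eqn:lls} gives
$|P_nB_\theta-PB_\theta|\le6\gamma\nu\lesssim r_n$. \qed

\section{Sharp lower bounds for data-dependent levels}

Our two theorems hold, for suitable numerical constants $c>0$ and $C<\infty$,
whenever $n\ge2$ and
\begin{equation}
  \label{eqn:range}
  0<\alpha\le\frac18,\qquad C\log n\le d\le\frac{n}{C\log^2n}.
\end{equation}
Let $\mc P_d$ be the set of laws of $(X,S)$ that have a density with bounded
support on $\R^{d'}$, for some $2\le d'\le d$. Each arises from a prediction
problem upon taking $Y=S$ and $s(x,y)=y$.

\begin{theorem}
  \label{thm:dkw}
  Assume~\eqref{eqn:range} and $\alpha\ge d/n$. There is $P\in\mc P_d$ such
  that, with probability at least $1-C/d$, some regular level
  $\beta\in[\alpha,\alpha+C/n]$ satisfies
  \[
    R(\what\theta_\beta)\ge\beta+c\,r_n.
  \]
\end{theorem}

The window has the same order as the usual conformal inflation of an
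empirical quantile. For fixed $\alpha$, the error within it has order
$\sqrt{d/n}$, which rules out the DKW inequality described in the
introduction. If $\alpha\le n^{-t}$ and $d\le n^{1-t}$ for a fixed $t>0$, then
$r_n$ has the order of the right side of~\eqref{eqn:duchi}. In that range, a
bound uniform over levels cannot improve even on its logarithms.

Theorem~\ref{thm:dkw} does not say how to find the bad level. The next result
shows that leave-one-out validation can find one.

\begin{theorem}
  \label{thm:loo}
  Assume~\eqref{eqn:range}. There is $P\in\mc P_d$ such that, with
  probability at least $1-C/d$,
  \[
    R(\loo)\ge\alpha+c\,r_n.
  \]
  If $\alpha\le d/(4n)$, then with the same probability
  $R(\what\theta_\beta)\ge\alpha+c\,r_n$ for every tuned level $\beta$.
\end{theorem}

The loss remains after averaging over the sample.

\begin{corollary}
  \label{cor:bias}
  Assume~\eqref{eqn:range} with $C$ large enough. For the distribution of
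  Theorem~\ref{thm:loo},
  \[
    \big|\E[R(\what\theta_\alpha)]-\alpha\big|\le\frac dn
    \qquad\mbox{while}\qquad
    \E[R(\loo)]-\alpha\ge\frac c2\,r_n.
  \]
\end{corollary}
\begin{proof}
  The first claim is~\eqref{eqn:fixed}. By Proposition~\ref{prop:upper}
  and~\eqref{eqn:window}, $R(\loo)\ge\alpha-C'r_n$ with probability at least
  $1-e^{-d}$. Thus $\E[R(\loo)]-\alpha\ge cr_n-(c+C')r_nC/d-e^{-d}$. Finally,
  $C/d\le1/\log n$ and $e^{-d}\le1/n$, and~\eqref{eqn:range} forces $n$ and
  $d$ to be large when $C$ is.
\end{proof}

Since $r_n/(d/n)\ge\log(n/d)$, the correction can enlarge the bias by an
unbounded factor. We describe the distribution in
Section~\ref{sec:construction}, develop the parts common to both proofs in
Section~\ref{sec:blocks}, and complete them in Sections~\ref{sec:proof-dkw}
and~\ref{sec:proof-loo}.

\subsection{A regression that evaluates a circuit}
\label{sec:construction}

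We split the population into $d$ blocks and use features close to multiples
of block indicators. Each coefficient is then essentially a quantile within
its own block. The scores of successive blocks live on decreasing scales, so
a tiny perturbation of the features lets earlier coefficients shift later
scores, with negligible feedback. An upper quantile of a few tight clusters
is their maximum, so a block can compute a maximum of affine functions of
earlier coefficients.

As the level crosses a point where the first coefficient passes between two
order statistics, that coefficient sweeps an interval. A circuit reads its
digits and uses them to decide which parts of a large block, the
\emph{probe}, go uncovered. Some digit string picks parts that the sample
underrepresents. The remaining blocks, the \emph{switches}, detect this event
and lower $\Lambda$ when it occurs.

\paragraph{Parameters.}
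Put $\lambda=10^{-3}$ and $K=\lambda^{-3}$, and let $c_0\le1/5$ be the constant
in Lemma~\ref{lemma:poisson} below. We choose a small numerical constant
$\rho\le1/4$, then a large constant $C_1$, and last the constant $C$
in~\eqref{eqn:range}. It suffices to treat two regimes,
\[
  \mbox{(A)}\quad\alpha n\ge C_1d,
  \qquad\qquad
  \mbox{(B)}\quad\alpha n\le d/4.
\]
Between them, we apply regime (A) in dimension
$\lfloor\alpha n/C_1\rfloor\in[d/(8C_1),d]$, which changes only $c$ and $C$.
With $\Delta=d/n+\alpha\sqrt{\log n/n}$, define
\[
  q=\Big\lfloor\frac{\lambda^2d}{100}\Big\rfloor,\qquad
  N=\frac{\rho n}{20d},\qquad
  (\bmax,a)=\begin{cases}
    \big(2\alpha,\ (1-\rho)\alpha-3\Delta\big)&\mbox{in (A)}\\
    \big(3d/n,\ q/n\big)&\mbox{in (B),}
  \end{cases}
  \qquad m=\lfloor\bmax^{-1/2}\rfloor.
\]
The circuit will read $q$ digits with $m$ values each, and it will work at all
levels up to $\bmax$. We have $2\le m\le\sqrt{n/d}$ and $m\bmax\le\frac12$.
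Also $q/n\le a\le\bmax/2$, and $a\ge\alpha/2$ in (A). Finally, set
\begin{equation}
  \label{eqn:pistar}
  n'=n+2\sqrt{n\log n},\qquad
  \pi^\star=\frac{n}{n'}\bigg(\sqrt a+c_0\sqrt{\frac{q\log m}{n}}\bigg)^2,
  \qquad\tau^\star=\frac{m\pi^\star}{1-\rho}.
\end{equation}
Because $q/n\le\bmax/100$ and $\bmax\le m^{-2}$, we have
$\pi^\star\le m^{-2}(1+\frac1{50}\log m)$, and so $\tau^\star<1$.

\paragraph{Blocks and cells.}
Index the blocks, and the coordinates of $\theta$, by $j=0,\ldots,d-1$. For a
small $\eps>0$, put $z_j=\theta_j/\eps^j$ for $j\ge1$. Each block is a union
of \emph{cells}. A cell of block $j\ge1$ has a probability, a weight $w$ with
$|w|\ge1$, a noise scale $\sigma$, and an affine function
$A(z)=A_0+\sum_{1\le k<j}A_kz_k$.

To draw an observation, draw a cell and independent uniform variables
$U\in[0,1]$ and $\xi\in[0,1]^{d-1}$. In block $j\ge1$, with $e_k$ the standard
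basis vectors, set
\[
  S=w\eps^j(A_0-\sigma U),\qquad
  X=w\Big(e_j-\sum_{1\le k<j}A_k\eps^{j-k}e_k\Big)+\eps^{d+1}\xi.
\]
The residual of this point is
\begin{equation}
  \label{eqn:residual}
  w\eps^j\big(A(z)-\sigma U-z_j\big)-\theta_0
  -\eps^{d+1}\sum_{k\ge1}\xi_k\theta_k.
\end{equation}
Unless we say otherwise, $w=1$ and $\sigma=\sqrt\eps$. There are five kinds of
blocks.

\begin{enumerate}
\item The \emph{anchor}, block $0$, is one cell with $S=\eps^dU$ and
  $X=\eps^{d+1}\xi$. It receives all probability not assigned below, which is
  at least $\rho/2$.

\item The \emph{driver}, block $1$, is one cell of probability $\rho/8$, with
  $A=1$ and $\sigma=1$.

\item Blocks $2,\ldots,3q+2$ are \emph{gates}, which share probability
  $\rho/8$ equally. We specify a gate by a maximum of affine functions, and
  give it one equally likely cell for each function. Let
  \[
    f(u)=\max_{l\in\{0,\ldots,m-1\}}(lu-l^2/2).
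  \]
  Name the gates' coordinates of $z$, in order,
  $v_1,\ldots,v_q,y_1,y_1',\ldots,y_q,y_q',y_{q+1}$. Define the affine
  functions $v_0=z_1$, $u_1=mv_q$, and $u_{k+1}=4m(u_k-4y_k+4y_k')$. The gates
  are
  \begin{equation}
    \label{eqn:circuit}
    v_k\leftarrow\max\{2v_{k-1}-1,\,1-2v_{k-1}\},\qquad
    y_k\leftarrow f(u_k),\qquad y_k'\leftarrow f(u_k-\tfrac14).
  \end{equation}

\item The \emph{probe} is block $p=3q+3$. It has cells $(k,l)$ for
  $1\le k\le q$ and $0\le l<m$. Each has probability $(1-\rho)/(qm)$, with
  $A=lu_k-l^2/2-y_k$ and $\sigma=\frac18$. We write $\tau=-8z_p$.

\item Each block $j>p$ is a \emph{switch} with the following cells. The weight
  of each ballast point is drawn independently.
  \[
  \begin{array}{l|ccc}
    \mbox{cell}&\mbox{probability}&w&A\\\hline
    \mbox{plus}&N/n&1&0\\
    \mbox{minus}&2N/n&-1&\eps^{-j}\\
    \mbox{heavy}&\lambda/n&2N&\tau-\tau^\star+1/n\\
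    \mbox{ballast (regime (A) only)}&K/n&
      \mathrm{Uniform}[1/\alpha,2/\alpha]&-1
  \end{array}
  \]
\end{enumerate}

For each $\eps>0$ this law belongs to $\mc P_d$. We call $\theta$ \emph{on}
if $\tau\ge\tau^\star-\frac1{2n}$, and \emph{off} if
$\tau\le\tau^\star-\frac2n$. The function $A$ of a heavy cell is above that of
the plus cell in the first case and below it in the second.

\subsection{Proof of Theorems~\ref{thm:dkw} and~\ref{thm:loo}: building blocks}
\label{sec:blocks}

Let $I_j$ index the sample points in block $j$, and write
\[
  n_j=|I_j|,\qquad W_j=\sum_{i\in I_j}w_i,\qquad T_j=\sum_{i\in I_j}\eta_i.
\]
Let $\mc G_0$ and $\mc G_1$ be the sets of switches with no heavy point and
with exactly one heavy point, respectively. In regime (A) we also require
their members to have between $1$ and $2K$ ballast points.

The law of the latent variables (cells, weights, $U_i$, and $\xi_i$) does not
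depend on $\eps$. The next two lemmas concern only those variables, and we
prove them in Appendices~\ref{sec:proof-poisson} and~\ref{sec:proof-event}.
The first is the source of the logarithms in~\eqref{eqn:rate}.

\begin{lemma}
  \label{lemma:poisson}
  There is a numerical $c_0\in(0,\frac15]$ with the following property. If
  $\kappa\ge1$, $m\ge2$, and $M_{kl}$ are independent Poisson variables with
  mean $\mu=(\sqrt\kappa+c_0\sqrt{\log m})^2$, then
  \[
    \P\Big(\sum_{k=1}^q\min_{0\le l<m}M_{kl}>q\kappa\Big)\le\frac{72}{q}.
  \]
\end{lemma}

\begin{lemma}
  \label{lemma:event}
  The following hold outside an event of probability $\lesssim1/d$.
  \begin{enumerate}
  \item[(i)] The counts of the anchor, the driver, each gate cell, and each
    plus or minus cell are within $10\%$ of their means. Also
    $|n_p/n-(1-\rho)|\le\sqrt{\log n/n}$, and $|U_i-U_{i'}|\ge n^{-3}$ for
    $i\ne i'$.
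  \item[(ii)] For some $\omega\in\{0,\ldots,m-1\}^q$, the probe cells
    $(k,\omega_k)$ together contain at most $an$ points with
    $U_i\le\tau^\star$.
  \item[(iii)] The sum of $|w_i|$ over all switch points is at most $n_0/2$.
    Also $|\mc G_0|+|\mc G_1|\ge(1-\lambda^2)d$ and $|\mc G_1|\ge\lambda d/2$.
  \end{enumerate}
\end{lemma}

From now on, fix latent variables satisfying Lemma~\ref{lemma:event}. For large
$C_1$, a switch in $\mc G_0\cup\mc G_1$ has total ballast weight at most
$4K/\alpha\le N/10$ in regime (A), and it has none in (B). Thus
\begin{equation}
  \label{eqn:weights}
  W_j\in[-1.3N,-0.6N]\ \mbox{ for }j\in\mc G_0,\qquad
  W_j\in[0.7N,1.4N]\ \mbox{ for }j\in\mc G_1.
\end{equation}
In the rest of this section, $O(\cdot)$ and $o(\cdot)$ refer to
$\eps\downarrow0$ with $n$ and the latent variables fixed. They are uniform
over $\beta\in(0,\bmax]$ and all pairs $(\theta,\eta)$
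satisfying~\eqref{eqn:kkt}. Each assertion below holds once $\eps$ is smaller
than a positive threshold that depends on the latent variables. At the end we
fix a deterministic $\eps$ so small that it fails this requirement with
probability at most $1/d$.

We first show that every solution evaluates the circuit.

\begin{lemma}
  \label{lemma:cascade}
  Let $\beta\le\bmax$ and $\theta\in\Theta(\beta)$.
  \begin{enumerate}
  \item[(a)] For $j\ge1$, we have
    $\sum_{i\in I_j}w_i\eta_i=\beta(W_j+o(1))$. In each switch, the points
    with $\eta_i>0$ have weights of one sign.
  \item[(b)] Uniformly over points of block $j\ge1$, sampled or not, the
    residual is
    \[
      w\eps^j\big(A(z)-\sigma U-z_j+O(\eps)\big).
    \]
    Each cell, including the anchor, contains at most one interpolated sample
    point.
  \item[(c)] Each gate coordinate is within $o(1)$ of the value obtained by
    evaluating~\eqref{eqn:circuit} exactly from the input $z_1$.
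  \end{enumerate}
\end{lemma}
\begin{proof}
  We have $\ell_\beta(t)\ge\beta|t|$, and the constant threshold $\max_i|S_i|$
  has loss at most $2\beta n\max_i|S_i|=O(\beta)$. The residuals of $\theta$
  are therefore $O(1)$. As every block is nonempty, the design matrix
  converges to a matrix of rank $d$, and so $\|\theta\|=O(1)$.

  Coordinate $j$ of $X_i$ equals $w_i\indic{i\in I_j}+O(\eps)$, and
  $\sum_i|\eta_i-\beta|\le2\beta n$. Hence~\eqref{eqn:kkt} gives the identity
  in (a). Subtracting it from $\sum_i\eta_i=\beta n$ for the blocks
  $1,\ldots,p$, which have unit weights, yields
  \begin{equation}
    \label{eqn:anchor}
    T_0+\sum_{j>p}T_j=\beta\Big(n_0+\sum_{j>p}n_j+o(1)\Big).
  \end{equation}
  Since $\beta\le\frac14$ and $\sum_{j>p}n_j\le n_0/2$, we get $T_0<n_0$. Some
  anchor residual is then nonpositive, so $\theta_0\ge-O(\eps^d)$.

  In switch $j$, a minus point has residual $-1+\theta_j-\theta_0+o(1)$. If
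  this is nonnegative, then $\theta_j\ge1-o(1)$. A point of positive weight
  has residual $-w\theta_j-\theta_0+o(1)$. If this is nonnegative, then
  $\theta_j\le o(1)$. The two cannot both occur, which completes (a).

  Because $|w_i|\ge1$, part (a) gives $T_j\le\beta(|W_j|+o(1))$ for each
  switch. Equation~\eqref{eqn:anchor} and Lemma~\ref{lemma:event}(iii) now
  give $T_0\ge\beta(n_0/2-o(1))>0$. Some anchor residual is then nonnegative,
  and we conclude that $\theta_0=O(\eps^d)$. Substituting
  in~\eqref{eqn:residual} gives the formula in (b). Two interpolated points in
  one cell would satisfy $|U_i-U_{i'}|=O(\sqrt\eps)$, contrary to
  Lemma~\ref{lemma:event}(i).

  For (c), let $j$ be a gate. By Lemma~\ref{lemma:event}(i), each of its cells
  has at least $0.8n_j/m$ points, while $0<T_j\le n_j/(2m)+o(1)$. Thus some
  point of the gate has a nonnegative residual, and each cell has a point with
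  a nonpositive residual. Part (b) then shows that $z_j$ is within $o(1)$ of
  the maximum of $A(z)$ over its cells. The finitely many maps
  in~\eqref{eqn:circuit} are Lipschitz and do not depend on $\eps$, so (c)
  follows by induction.
\end{proof}

Next we show that a very short range of levels visits the digit string
$\omega$.

\begin{lemma}
  \label{lemma:sweep}
  If $bn_p\ge an+1$ and $b+3/n_1\le\bmax$, then $\what\theta_\beta$ is on for
  some regular level $\beta\in(b,b+3/n_1)$.
\end{lemma}
\begin{proof}
  Choose an integer $h\in[bn_1+1,bn_1+2]$, and choose regular levels
  $\beta_-<\beta_+$ in the given interval with $\beta_-n_1<h-\frac12$ and
  $\beta_+n_1>h+\frac12$. Let $t_1>t_2>\cdots$ be the values $1-U_i$ in the
  driver. At level $\beta_-$ we have $T_1<h$, so one of the top $h$ driver
  points has a nonpositive residual and $z_1\ge t_h-o(1)$. At level $\beta_+$
  we have $T_1>h$, so at least $h+1$ have nonnegative residuals and
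  $z_1\le t_{h+1}+o(1)$.

  For large $C$ we have $t_h-t_{h+1}\ge n^{-3}\ge3\cdot2^{-q}$. The interval
  $(t_{h+1},t_h)$ thus contains a closed dyadic interval of length $2^{-q}$.
  Consider the exact circuit as a function of its input. The $q$ tent maps
  make $u_1$ an affine bijection from this dyadic interval onto $[0,m]$. If
  $u_k\in[l,l+\frac14]$ for an integer $0\le l<m$, then $l$ attains the
  maximum in both $f(u_k)$ and $f(u_k-\frac14)$. In that case
  $u_{k+1}=4m(u_k-l)$, which maps $[l,l+\frac14]$ onto $[0,m]$. By induction,
  there is a closed interval $J\subset(t_{h+1},t_h)$, not depending on $\eps$,
  on which
  \begin{equation}
    \label{eqn:digits}
    u_k\in[\omega_k,\omega_k+\tfrac14]\qquad\mbox{for }k=1,\ldots,q,
  \end{equation}
  and which $u_{q+1}$ maps affinely onto $[0,m]$.

  We claim that $z_1\in J$ at some regular level in $[\beta_-,\beta_+]$. If
  not, there are two adjacent intervals of regular levels with $z_1$ above $J$
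  on one and below $J$ on the other. Both fits are optimal at the common
  endpoint, and so is the segment joining them. Along this segment $y_{q+1}$
  is affine in $z_1$. Applying Lemma~\ref{lemma:cascade}(c) at the endpoints
  and midpoint of $J$ gives $f(0)+f(m)-2f(m/2)=o(1)$. This is false, as $f$ is
  convex and not affine on $[0,m]$.

  Take a regular level $\beta$ with $z_1\in J$. By~\eqref{eqn:digits} and
  Lemma~\ref{lemma:cascade}(c), the probe cells $(k,\omega_k)$ have
  $A(z)=o(1)$, and all other probe cells have $A(z)\le-\frac14+o(1)$. Suppose
  that $\tau<\tau^\star-\frac1{2n}$. A probe residual is a positive multiple
  of $A(z)+(\tau-U)/8+o(1)$, and $\tau^\star<1$. Hence only points counted in
  Lemma~\ref{lemma:event}(ii) can have nonnegative residuals, and $T_p\le an$.
  But $T_p=\beta n_p+o(1)>an$, so the fit is on.
\end{proof}

Finally, every fit that is not off undercovers, whatever its digits. In regime
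(A) the proof uses one more event: inequality~\eqref{eqn:lls} with
$\nu=4\rho\alpha$, for the sets $B'_\theta$ of missed points outside the
probe. We regard the cell as part of each observation, so that $B'_\theta$ is
the intersection of $B_\theta$ with a fixed set. This class has VC dimension
at most $d$, and the event has probability at least $1-e^{-d}$ for every
$\eps$. We assume it from now on.

\begin{lemma}
  \label{lemma:bad}
  Let $|\beta-\alpha|\le2d/n$. If $\theta\in\Theta(\beta)$ is not off, then
  $R(\theta)\ge\alpha+2d/n+c\,r_n$.
\end{lemma}
\begin{proof}
  Note that $\beta\le\bmax$. By Lemma~\ref{lemma:cascade}(c), for each $k$ some
  probe cell $(k,l)$ has $A(z)=o(1)$. A new point in that cell is missed
  whenever $U<\tau^\star-2/n-o(1)$. The probe thus contributes at least
  $\pi^\star-2/n$ to $R(\theta)$. We also have
  \begin{equation}
    \label{eqn:negligible}
    \frac{\Delta}{r_n}\le\frac1{\log(n/d)}+\sqrt{\frac{\log n}{d}},
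  \end{equation}
  which is as small as we wish for large $C$.

  In regime (B), $\log m\gtrsim\log(n/d)$ and $r_n\le2d\log(n/d)/n$. Hence
  $\pi^\star\gtrsim r_n$ by~\eqref{eqn:pistar}. Since
  $\alpha+2d/n+2/n\le3\Delta$, the claim follows.

  In regime (A), $\log m\gtrsim\log(1/\alpha)$ and $a\ge\alpha/2$. Moreover,
  \[
    \frac dn\log\frac nd
    =\frac dn\log\frac1\alpha+\frac dn\log\frac{\alpha n}{d}
    \le\frac dn\log\frac1\alpha+\sqrt{\frac{\alpha d}{n}}.
  \]
  Expanding the square in~\eqref{eqn:pistar} therefore gives
  \[
    \pi^\star\ge(1-\rho)\alpha-5\Delta+c_1r_n
  \]
  for a numerical $c_1>0$ that does not depend on $\rho$. The dual variables
  outside the probe sum to $\beta(n-n_p)+o(1)$, and at most $d$ points are
  interpolated. It follows that
  $\rho\alpha-4\Delta\le P_nB'_\theta\le4\rho\alpha$. If
  $PB'_\theta<P_nB'_\theta$, then~\eqref{eqn:lls} bounds the difference by
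  $3\gamma\nu$. In all cases, then,
  \[
    PB'_\theta\ge\rho\alpha-4\Delta-C'\sqrt{\rho\log(e/\rho)}\,r_n
  \]
  for a numerical $C'$. Choose $\rho$ so that the last term is at most
  $c_1r_n/2$, add the two contributions, and apply~\eqref{eqn:negligible}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dkw}: a window of levels}
\label{sec:proof-dkw}

As $\alpha\ge d/n$, we may work in regime (A). There,
Lemma~\ref{lemma:event}(i) and the definition of $a$ give
\begin{equation}
  \label{eqn:enough}
  bn_p\ge an+1\qquad\mbox{for all }b\ge\alpha-2d/n.
\end{equation}
Apply Lemma~\ref{lemma:sweep} with $b=\alpha$. It gives a regular level
$\beta>\alpha$ whose fit is on, with
$\beta-\alpha\le3/n_1\le27/(\rho n)\le\min\{C,d\}/n$. Lemma~\ref{lemma:bad}
gives $R(\what\theta_\beta)\ge\beta+cr_n$. The events we excluded have total
probability at most $C/d$. \qed

\subsection{Proof of Theorem~\ref{thm:loo}: leave-one-out tuning}
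\label{sec:proof-loo}

By~\eqref{eqn:window} and Lemma~\ref{lemma:bad}, we need only show that the
tuned fits in question are not off. Let
$\Lambda_j=\sum_{i\in I_j}\indic{\eta_i>\beta}$ be the contribution of block
$j$ to the leave-one-out count.

\begin{lemma}
  \label{lemma:switch}
  Let $\beta\le\bmax$ be regular.
  \begin{enumerate}
  \item[(a)] If $j\in\mc G_0$, or if $j\in\mc G_1$ and the fit is off, then
    $T_j=\beta(|W_j|+o(1))$ and $\Lambda_j=\lceil T_j-\beta\rceil\ge1$.
  \item[(b)] If $j\in\mc G_1$ and the fit is on, then the heavy point of
    switch $j$ has $0<\eta_i<\beta$, and $\Lambda_j=0$.
  \item[(c)] At most $5\lambda^2d$ interpolated points lie outside the
    switches in $\mc G_0\cup\mc G_1$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  If $j\in\mc G_0$, then $W_j<0$, so by Lemma~\ref{lemma:cascade}(a) only minus
  points have $\eta_i>0$. If $j\in\mc G_1$, then only points of positive
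  weight have $\eta_i>0$, and $\sum_{i\in I_j}w_i\eta_i\le0.35N+o(1)$
  by~\eqref{eqn:weights}. Hence the heavy point and at least one plus point
  have $\eta_i<1$, and so have nonpositive residuals.

  We now compare cells using Lemma~\ref{lemma:cascade}(b). When the fit is
  off, the heavy and ballast cells have $A(z)\le-1/n$, below the plus cell.
  Their residuals are then negative, and only plus points have $\eta_i>0$.
  When the fit is on, the heavy cell has $A(z)\ge1/(2n)$. The plus and ballast
  residuals are then negative, and only the heavy point has $\eta_i>0$. Its
  value is $\beta(W_j+o(1))/(2N)\in(0,\beta)$, which proves (b).

  In both cases of (a), the dual variables are supported on one cell with
  $|w|=1$, which gives the formula for $T_j$. At most one of them is
  fractional, and so $\Lambda_j=\lceil T_j-\beta\rceil$. This is positive
  because $|W_j|\ge2$.

  For (c), recall that each cell has at most one interpolated point. Within a
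  gate or the probe, the cells containing such points have values $A(z)$
  within $\frac18+o(1)$ of one another. By strong concavity in $l$, any three
  of the values $lu-l^2/2$ span at least $\frac12$. So each gate has at most
  two interpolated points, and the probe has at most $2q$. Counting also the
  anchor, the driver, and four cells for each remaining switch gives at most
  $8q+4+4\lambda^2d\le5\lambda^2d$ points.
\end{proof}

\paragraph{Regime (B).}
Tuned levels are at most $\bmax$ by~\eqref{eqn:window}. At a regular level
$\beta\le\bmax$ whose fit is off, Lemma~\ref{lemma:switch}(a) gives
$\Lambda(\beta)\ge(1-\lambda^2)d$. On the other hand, Lemma~\ref{lemma:sweep}
with $b=3q/n$ gives a regular level $\beta'\le4q/n$ whose fit is on. At that
level, at most $\beta'n$ dual variables equal one. Of the $d$ fractional ones,
at least $|\mc G_1|$ are below $\beta'$. Hence
\[
  0\le\Lambda(\beta')\le4q+d-\lambda d/2<(1-\lambda^2)d.
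\]
Since $\alpha n\le d/4$, it follows that
$|\Lambda(\beta')-\alpha n|<(1-\lambda^2)d-\alpha n$. No tuned level can
therefore have a fit that is off.

\paragraph{Regime (A).}
Let $\zeta=\frac12-\alpha\ge\frac38$, and define the deterministic levels
\[
  \beta_1=\alpha-\frac{(\zeta-\lambda/10)d}{n},\qquad
  \beta_2=\beta_1+\frac{\lambda^2d}{n}.
\]
For $\mc G\subset\mc G_0\cup\mc G_1$, put
\[
  F_{\mc G}(\beta)=\beta n+\sum_{j\in\mc G}
  \big(\lceil\beta|W_j|-\beta\rceil-\beta|W_j|\big).
\]
We first evaluate $F_{\mc G}$ at these two levels, using the randomness of the
ballast weights. Condition on the cell labels, which determine $\mc G_0$,
$\mc G_1$, and the signs in~\eqref{eqn:weights}. The $W_j$ are then
independent. For $\beta\in\{\beta_1,\beta_2\}$, one ballast point contributes
to $\beta|W_j|$ an independent variable uniform on an interval of length
$\beta/\alpha$. Modulo one, $\beta|W_j|$ is thus within total variation
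distance $|\beta/\alpha-1|\le1/C_1$ of uniform.

The function $t\mapsto\lceil t-\beta\rceil-t$ has period one, range of length
one, and average $\frac12-\beta$. Each summand of $F_{\mc G}$ therefore has
mean within $2/C_1\le\lambda^2/2$ of $\zeta$. By Chebyshev's inequality and
the bounds on $|\mc G_0|$ and $|\mc G_1|$ in Lemma~\ref{lemma:event}(iii),
outside a further event of probability $\lesssim1/d$,
\begin{align}
  F_{\mc G_0\cup\mc G_1}(\beta_1)
  &\ge\beta_1n+\zeta d-2\lambda^2d
  =\alpha n+\tfrac1{10}\lambda d-2\lambda^2d,
  \label{eqn:f-off}\\
  F_{\mc G_0}(\beta_2)
  &\le\beta_2n+\zeta(1-\lambda/2)d+\lambda^2d
  \le\alpha n-\tfrac1{12}\lambda d+2\lambda^2d.
  \label{eqn:f-on}
\end{align}
Almost surely, none of the arguments of the ceilings in these two expressions
is an integer.

By~\eqref{eqn:loo-dual},
$\Lambda(\beta)-\beta n=\sum_i(\indic{\eta_i>\beta}-\eta_i)$, and only
interpolated points contribute to the sum. Lemma~\ref{lemma:switch}(c) thus
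gives
\begin{equation}
  \label{eqn:count}
  \Big|\Lambda(\beta)-\beta n-\sum_{j\in\mc G_0\cup\mc G_1}(\Lambda_j-T_j)\Big|
  \le5\lambda^2d.
\end{equation}
Both $\beta(n-\sum_{j\in\mc G}|W_j|)$ and the ceilings in $F_{\mc G}$ are
nondecreasing in $\beta$. Suppose that $\beta\in[\beta_1,\bmax]$ is regular
and its fit is off. Then Lemma~\ref{lemma:switch}(a), with~\eqref{eqn:f-off}
and~\eqref{eqn:count}, gives
\begin{equation}
  \label{eqn:off-fails}
  \Lambda(\beta)\ge F_{\mc G_0\cup\mc G_1}(\beta_1)-5\lambda^2d-o(1)
  >\alpha n+1.
\end{equation}
Next, $3/n_1\le\beta_2-\beta_1$ for large $C$. By~\eqref{eqn:enough} and
Lemma~\ref{lemma:sweep}, some regular $\beta'\in(\beta_1,\beta_2)$ has a fit
that is on. There $\Lambda_j-T_j\le0$ for $j\in\mc G_1$, so~\eqref{eqn:f-on}
and~\eqref{eqn:count} give
\[
  \Lambda(\beta')\le F_{\mc G_0}(\beta_2)+5\lambda^2d+o(1)<\alpha n.
\]

As the level increases from $\beta'$, the count $\Lambda$ moves in steps of at
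most one and eventually exceeds $\alpha n$. It therefore visits an integer
nearest to $\alpha n$. Consequently $\loo=\what\theta_\beta$ for a regular
level $\beta\ge\beta'>\beta_1$ with $\Lambda(\beta)\le\alpha n+\frac12$. This
level is at most $\bmax$ by~\eqref{eqn:window}, so~\eqref{eqn:off-fails} shows
that $\loo$ is not off. \qed

\section{Conclusion and discussion}

Once the level of a quantile regression may depend on the sample, uniform
convergence gives the correct worst-case coverage error throughout the
range~\eqref{eqn:range}. This is so even for coverage averaged over $X$, and,
when $\alpha\ge d/n$, even for adjustments of order $1/n$. A distribution-free
guarantee better than $r_n$ must therefore use more about a correction than
its size, or the fact that it solves~\eqref{eqn:loo} exactly.

The examples have limits. They are misspecified, their scores occupy widely
separated scales, and we give no lower bound on the length of the intervals of
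bad levels. Our theorems say nothing about tuning on a coarse grid, or about
the binary search that Gibbs et al.~\cite{GibbsChCa25b} use in their
experiments. For $\alpha>d/(4n)$, Theorem~\ref{thm:loo} concerns only the
largest solution of~\eqref{eqn:loo}, and other solutions may be accurate.

We also leave open the case of $d$ proportional to $n$, where some gates would
receive no observations. It would be interesting to know whether a circuit can
survive these failures, and whether a DKW inequality holds when the linear
model is correct at every level.

\appendix

\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lemma:path}}
\label{sec:proof-path}

Under a density, almost surely no $d+1$ observations lie on a hyperplane. In
addition, write $\Phi(I)=\sum_{i\in I}\phi_i$. Almost surely, the vectors
$\Phi(I)$ for any $d$ or fewer disjoint nonempty index sets are linearly
independent, because the corresponding averages of the $X_i$ are independent
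and have densities. We work on these events.

By linear programming duality, every dual solution
satisfies~\eqref{eqn:kkt} with every $\theta\in\Theta(\beta)$. Fixing one
$\theta$ determines $\eta$ outside at most $d$ interpolated points, and linear
independence determines the rest. So $\eta$ is unique. The
conditions~\eqref{eqn:kkt} are closed under limits, and the solutions are
bounded on compact sets of levels, so $\eta$ is continuous in $\beta$.

Let $H_0=\{i\mid\eta_i=0\}$, $H_1=\{i\mid\eta_i=1\}$, and
$H=\{i\mid\eta_i\notin\{0,\beta,1\}\}$. Then
\[
  (1-\beta)\Phi(H_1)-\beta\Phi(H_0)+\sum_{i\in H}(\eta_i-\beta)\phi_i=0.
\]
As $n>d$, the set $H_0\cup H_1$ is nonempty. This linear relation must then
involve at least $d+1$ nonempty sets. Hence $|H|\ge d-1$, and at most one
index has $\eta_i=\beta$.

If $|H|=d-1$, the relation involves exactly $d+1$ vectors and is unique up to
scale. The sets $(H_0,H_1,H)$ then determine $\beta$, so only finitely many
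levels are irregular. For a fixed $\beta$ and fixed sets with $|H|=d-1$, the
vector $(1-\beta)\Phi(H_1)-\beta\Phi(H_0)$ lies in the span of
$\{\phi_i\}_{i\in H}$ with probability zero: its last $d-1$ coordinates have a
density and would have to satisfy a nontrivial affine equation. Each fixed
level is therefore almost surely regular.

If $|H|=d$, the points of $H$ are interpolated and determine $\theta$, and no
$\eta_i$ equals $\beta$. By continuity, $H$ and $\{i\mid\eta_i>\beta\}$ are
constant on each interval of regular levels. At an irregular level, only the
one possible index with $\eta_i=\beta$ can enter or leave the latter set.

It remains to identify $\Lambda$. In our notation,
\cite[Proposition~3.1]{GibbsChCa25b} states that, for every leave-one-out
solution, a positive residual at the omitted point $i$ implies
$\eta_i\ge\beta$ and a negative residual implies $\eta_i\le\beta$. If that
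residual were zero, we could extend the leave-one-out dual vector by
$\eta_i=\beta$ and satisfy~\eqref{eqn:kkt}, which is impossible at a regular
level. This proves the identity in~\eqref{eqn:loo-dual}. The inequality
follows because $\indic{\eta_i>\beta}=\eta_i$ outside $H$. \qed

\subsection{Proof of Lemma~\ref{lemma:poisson}}
\label{sec:proof-poisson}

Write $t=c_0\sqrt{\log m}$, and let $M_0,\ldots,M_{m-1}$ be one row of the
array. It suffices to find a function $Z\ge\min_lM_l$ of the row with
$\E[Z]<\kappa$ and $\var(Z)\le72(\kappa-\E[Z])^2$. Chebyshev's inequality for
the sum of $q$ independent copies then proves the lemma.

First consider large $m$. Put $y=(\sqrt\kappa-1)^2\le\kappa-\sqrt\kappa$ and
$y_0=\lfloor y\rfloor$. With $x=\sqrt{y_0/\mu}\le1$, the inequality
$\log x\le x-1$ bounds the KL divergence of the Poisson law with mean $y_0$
from that with mean $\mu$:
\[
  D=\mu(2x^2\log x+1-x^2)\le\mu(1-x)^2(1+2x)
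  \le3(\sqrt\mu-\sqrt{y_0})^2\le3(t+2)^2.
\]
A Poisson variable with integer mean $y_0$ is at most $y_0$ with probability at
least $\frac12$. The data processing inequality thus gives
$D\ge-\frac12\log\P(M_0\le y)-\log2$. For any $c_0\le\frac15$, we obtain
\[
  \P(M_0\le y)\ge\tfrac14e^{-6(t+2)^2}\ge\tfrac14e^{-48}m^{-1/2}.
\]
Let $Z=\max\{y,\min_lM_l\}$. Since
$\E[(M_0-y)^2]=\mu+(\mu-y)^2\le5(1+t)^4\kappa$, independence gives
\[
  \E[(Z-y)^2]\le5(1+t)^4\kappa\,\P(M_0>y)^{m-1}\le\kappa/4
\]
for all $m\ge m_0$, where $m_0$ is numerical and does not depend on
$c_0\le\frac15$. Hence $\var(Z)\le\kappa/4$ and
$\E[Z]\le\kappa-\sqrt\kappa/2$, as required.

For $2\le m<m_0$, choose $c_0$ so small that $t\le\frac1{12}$, and let
$Z=\min\{M_0,M_1\}$. The difference $V=M_0-M_1$ satisfies $\E[V^2]=2\mu$ and
$\E[V^4]=12\mu^2+2\mu\le14\mu^2$. H\"older's inequality gives
$\E|V|\ge\E[V^2]^{3/2}/\E[V^4]^{1/2}\ge\frac23\sqrt\mu$. Using
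$\mu-\kappa\le2t\sqrt\mu$, we find
\[
  \E[Z]=\mu-\tfrac12\E|V|\le\mu-\tfrac13\sqrt\mu\le\kappa-\tfrac16\sqrt\mu.
\]
Finally, $\var(Z)\le\E[(Z-\mu)^2]\le2\mu$. \qed

\subsection{Proof of Lemma~\ref{lemma:event}}
\label{sec:proof-event}

For (i), there are at most $n$ counts in question. Each has mean
$\gtrsim\rho n/(dm)\ge\rho\sqrt{n/d}\ge\rho\sqrt C\log n$. Chernoff's
inequality and a union bound control all of them with probability at least
$1-1/n$. Hoeffding's inequality controls $n_p$ with probability at least
$1-2/n^2$. A union bound over pairs separates the $U_i$ with probability at
least $1-1/n$.

For (ii), extend the latent variables to an infinite i.i.d.\ sequence, and let
$L$ be an independent Poisson variable with mean $n'$. Then
$\P(L<n)\le\exp(-(n'-n)^2/(2n'))\le1/n$. Among the first $L$ points, let
$M_{kl}$ count those in probe cell $(k,l)$ with $U\le\tau^\star$. These counts
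are independent and Poisson. By~\eqref{eqn:pistar}, their mean is
\[
  n'\frac{(1-\rho)\tau^\star}{qm}=\Big(\sqrt{an/q}+c_0\sqrt{\log m}\Big)^2.
\]
On the event $L\ge n$, they dominate the corresponding sample counts. Apply
Lemma~\ref{lemma:poisson} with $\kappa=an/q$, and let $\omega_k$ minimize
$M_{kl}$ over $l$.

For (iii), there are $d-3q-4\ge(1-\lambda^2/25)d$ switches. A switch has at
least two heavy points with probability at most $\lambda^2/2$, and exactly one
with probability at least $\lambda(1-\lambda)$. In regime (A), its ballast
count is outside $[1,2K]$ with probability at most $1/K=\lambda^3$. Thus
\[
  \E\big[|\mc G_0|+|\mc G_1|\big]\ge(1-0.6\lambda^2)d,\qquad
  \E\big[|\mc G_1|\big]\ge0.9\lambda d.
\]
Resampling one observation changes these counts by at most two, and only if
the old or new point is heavy or ballast. That event has probability
$\lesssim d/n$, so the Efron--Stein inequality bounds their variances by a
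constant times $d$. Chebyshev's inequality gives the two cardinality bounds.

Chebyshev's inequality also shows that, outside an event of probability
$\lesssim1/d$, there are at most $2\lambda d$ heavy points and $2Kd$ ballast
points. Recall that $4K/\alpha\le N/10$ in regime (A). Together with (i), this
bounds the total absolute weight in the switches by
\[
  3.3Nd+4\lambda Nd+0.1Nd\le4Nd=\rho n/5\le n_0/2. \tag*{\qed}
\]

\end{document}
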